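\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PP}[1]{\mathbb{P}[#1]}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gaps}{\operatorname{Gaps}}
\newcommand{\runin}[1]{\medskip\noindent\emph{#1.}}

\title{Deterministic Upper Bounds with a Data-Independent Ratio for Acyclic Self-Join-Free Queries over Probabilistic Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatterbauer and Suciu proved that every plan for a self-join-free conjunctive query over a tuple-independent database computes an upper bound on the query probability. Their bounds are deterministic, but they can be far from the truth. For the $k$-chain query over $N$ tuples, even the best plan can be too large by a factor $\Omega(N/k)^{k/3}$. We give a deterministic upper bound whose error does not depend on the database. For an acyclic self-join-free Boolean query with $k$ atoms, given with a join tree that has $\ell$ leaves, the bound is within a factor $(17\ell)^k$ of the probability and takes $N^{O(\ell\log k)}$ arithmetic operations. For chain queries, the factor is $12^k$ and the cost is $N^{O(\log k)}$, although the lineage can have more than $(N/k)^{k/2}$ terms. The same guarantee follows for two-terminal reliability in directed acyclic graphs of depth $k$. Tuple probabilities may be arbitrarily small. The algorithm costs more than a query plan, and it uses graph sparsification, which is not a standard relational operator.
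\end{abstract}

\section{Introduction}\label{sec:intro}

Computing the probability of a conjunctive query over independent tuples is \#P-hard already for a chain of three atoms~\cite{DS}. Sampling gives accurate estimates, but any one run may fail, and two runs may rank the same answers differently. Deterministic methods with a guaranteed error usually start from the \emph{lineage}, which lists all witnesses of the query. Its size can be exponential in the length of the query.

Gatterbauer and Suciu~\cite{GS} found a deterministic method that does not need the lineage. They showed that each plan for a self-join-free query $q$ computes the probability of a \emph{dissociation}, in which some tuples are replaced by independent copies, and that this can only increase the probability. The least score of any plan is the \emph{propagation score} $\rho(q)$, and their main result gives
\[
\PP{q}\le\rho(q).
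\]
Their motivating case is the $k$-chain query, whose probability is the reliability of a layered network. No reverse inequality holds with a factor that depends only on the query.

\begin{example}[Two stars]\label{ex:stars}
Let $q \mathrel{:\!-} R_1(x_0,x_1),R_2(x_1,x_2),R_3(x_2,x_3)$, let $n\ge2$, and let
\[
R_1=\{(*,i)\}_{0\le i\le n},\qquad
R_2=\{(0,i),(i,0)\}_{1\le i\le n},\qquad
R_3=\{(i,*)\}_{0\le i\le n}.
\]
The tuples $u=R_1(*,0)$ and $v=R_3(0,*)$ have probability $1/n$, and all others have probability $1$. The query holds iff $u$ or $v$ is present, so $\PP{q}\le2/n$. Every plan dissociates $R_1$ on $x_2$ or $R_3$ on $x_1$. It therefore creates $n$ independent copies of $u$ or of $v$, each of which satisfies the query, and $\rho(q)\ge1-1/e$. Placing copies of this database in series multiplies the errors (Proposition~\ref{prop:gap}).
\end{example}

We construct a deterministic upper bound that does have a reverse inequality. The cost has an exponent that depends on how much the query branches, and only logarithmically on its length.

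\begin{theorem}[Data-independent ratio]\label{th:main}
Let $q$ be an acyclic self-join-free Boolean conjunctive query with $k\ge2$ atoms, given with a join tree that has $\ell$ leaves. Over any tuple-independent database with $N\ge k$ tuples, a deterministic algorithm uses $N^{O(\ell\log k)}$ arithmetic operations to compute a number $\sigma(q)$ with
\[
\PP{q}\;\le\;\sigma(q)\;\le\;(17\ell)^k\,\PP{q}.
\]
If the join tree is a path, then the cost is $N^{O(\log k)}$ and $\sigma(q)\le12^k\,\PP{q}$. The constants in the exponents are absolute.
\end{theorem}

Queries with a path as join tree are the \emph{linear} queries of~\cite{MGMS}, and they include all chains. For the $k$-chain query, the worst cases compare as follows.
\begin{center}
\begin{tabular}{l|l|l}
Deterministic method & Ratio & Cost\\\hline
One plan~\cite{GS} & at least $\Omega(N/k)^{k/3}$ & near-linear for a suitable plan\\
Best of all plans~\cite{GS} & at least $\Omega(N/k)^{k/3}$ & $2^{O(k)}N^{O(1)}$\\
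Any method that lists the lineage & depends on the method & at least $(N/k)^{(k+1)/2}$\\
Theorem~\ref{th:main} & at most $12^k$ & $N^{O(\log k)}$
\end{tabular}
\end{center}
To our knowledge, no deterministic algorithm was known to have both a data-independent ratio and an exponent $o(k)$ for chains with arbitrary probabilities. Small probabilities cause the difficulty: if all of them exceed a constant, then a single witness already determines $\PP{q}$ up to $2^{O(k)}$.

The theorem has three limits. Its ratio is exponential in $k$, whereas randomized algorithms reach $1+\varepsilon$~\cite{vBM}. Its exponent is $o(k)$ only if $\ell=o(k/\log k)$. Finally, the algorithm is not an SQL query, and we make no claim about its practical speed.

\runin{Contributions and outline}
(1) We shrink the witnesses of a query to partial witnesses called \emph{cores}. We prove that the union bound over cores is tight up to a factor that depends only on the query (Section~\ref{sec:cores}).

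(2) There can be as many cores as witnesses, and their definition relates distant atoms. We show how to estimate their total weight by repeated deterministic sparsification (Section~\ref{sec:blocks}).

(3) We combine these results to prove Theorem~\ref{th:main} (Section~\ref{sec:algorithm}), and derive consequences for networks and for ranking (Section~\ref{sec:other}). The longer proofs are in the appendix.

\section{Technical background}

\subsection{Probabilistic databases and acyclic queries}

In a \emph{tuple-independent database}, each tuple $t$ is present independently with probability $p(t)\in(0,1]$. For a set $S$ of tuples, put $p(S)=\prod_{t\in S}p(t)$. A conjunctive query is \emph{self-join-free} if its atoms use distinct relations, so each tuple lies \emph{on} one atom. We remove constants and repeated variables within an atom by filtering its relation.

A \emph{join tree} $\T$ has the atoms as nodes, and the atoms containing any given variable form a subtree. A query is \emph{acyclic} if it has a join tree. Unless stated otherwise, $q,\T,k,\ell,N$ are as in Theorem~\ref{th:main}. At most $\ell$ outside atoms are adjacent to a given subtree, since they lead to distinct leaves.

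A \emph{selection} is a set of tuples, at most one on each atom, in which tuples on adjacent atoms agree on their shared variables. By the join tree property, the selections with $k$ tuples are exactly the \emph{witnesses} of $q$. The query is true iff all tuples of some witness are present.

\subsection{Dissociation and propagation}

A dissociation adds variables to atoms, and replaces each tuple by independent copies, one for each value of the added variables. It is \emph{hierarchical} if, for any two variables, the sets of atoms containing them are nested or disjoint. We recall two results of~\cite{GS}. Adding further variables never decreases the probability. The scores of the plans for $q$ are the probabilities of its hierarchical dissociations. We use these results only for comparison.

\begin{proposition}[Error of propagation]\label{prop:gap}
For $k=3m$ and $n\ge2$, there is a database with $m(4n+2)$ tuples on which the Boolean chain query $q\mathrel{:\!-}R_1(x_0,x_1),\dots,R_k(x_{k-1},x_k)$ satisfies $\rho(q)\ge(0.3n)^m\,\PP{q}$.
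\end{proposition}

\begin{proof}
Fill the $m$ successive triples of relations as in Example~\ref{ex:stars}. The triples are independent and meet in the single value $*$, so $\PP{q}\le(2/n)^m$.

The two inner variables of a triple share an atom, so their sets of atoms are nested in a hierarchical dissociation. Each triple thus undergoes one of the two dissociations of Example~\ref{ex:stars}. Keep that one and undo all others. This does not increase the probability, and it leaves $m$ independent triples, each true with probability at least $1-1/e>0.6$.
\end{proof}

\subsection{Sparsification}

The proof of Theorem~\ref{th:main} uses one external result.

\begin{theorem}[Cut sparsifiers~\cite{BSS}]\label{th:bss}
Given an undirected graph on $n$ vertices with nonnegative edge weights and $\varepsilon\in(0,1)$, a deterministic algorithm finds a subgraph with $O(n/\varepsilon^2)$ edges and new nonnegative weights, in which every cut has between $1$ and $1+\varepsilon$ times its original weight. The number of operations is polynomial in $n/\varepsilon$.
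\end{theorem}

For a nonnegative matrix $M$, let $\|M\|$ be the sum of its entries. A \emph{rectangle} is the product of a set of rows and a set of columns.

\begin{corollary}[Rectangles]\label{cor:rect}
Given a nonnegative matrix $M$ with $n$ rows and columns in total, one can compute a nonnegative matrix $\widehat M$ deterministically, in $\mathrm{poly}(n/\varepsilon)$ operations, with the following properties. It has $O(n/\varepsilon^2)$ nonzero entries, all in the support of $M$. On every rectangle, the sums of $M$ and $\widehat M$ differ by at most $\varepsilon\|M\|$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:bss} to the bipartite graph of $M$. Each cut grows by an amount between $0$ and $\varepsilon\|M\|$. The sum on $X\times Y$ is $\frac12(\mathrm{cut}(X)+\mathrm{cut}(Y)-\mathrm{cut}(X\cup Y))$.
\end{proof}

\section{Regions and cores for acyclic queries}\label{sec:cores}

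In Example~\ref{ex:stars}, the tuple $u$ is counted once for each way of completing it to a witness. We will instead drop a part of a witness when that part has enough alternatives. We first define these parts, then the partial witnesses that remain, and then state the resulting bounds.

\subsection{Regions and gaps}

\begin{definition}[Region]
A \emph{region} $h$ consists of a nonempty subtree $C_h$ of $\T$ and a \emph{boundary} $\partial h$, which holds one tuple on each outside atom adjacent to $C_h$. Its size $|h|$ is the number of atoms in $C_h$.

A \emph{selection of $h$} is a set $S$ of tuples on $C_h$ such that $S\cup\partial h$ is a selection. It is a \emph{witness of $h$} if $|S|=|h|$. We write $r(h)$ for the probability that some witness of $h$ is present. The boundary tuples need not be present.
\end{definition}

The whole tree is a region $h_q$ with empty boundary, and $r(h_q)=\PP{q}$. A region is determined by its boundary and one of its atoms. Hence there are at most $k(N+1)^\ell=N^{O(\ell)}$ regions. We write $S\cap h$ for the tuples of $S$ on $C_h$, and $S\cap B$ for those on a set $B$ of atoms.

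\begin{definition}[Spanned regions and gaps]
A selection $S$ of $h$ \emph{spans} the region $g$ if $C_g\subseteq C_h$ and $\partial g\subseteq S\cup\partial h$. If also $S\cap g=\emptyset$, then $g$ is a \emph{gap} of $S$. The set of gaps is $\Gaps_h(S)$.
\end{definition}

The gaps are the components left after deleting the atoms of $S$ from $C_h$, with the boundaries supplied by $S\cup\partial h$. Every selection of $h$ spans $h$, and the empty selection spans nothing else.

Selections can be \emph{glued}. Take a selection $A$ of $h$ and a selection $S_g$ of each gap $g$ of $A$. Their union is a selection of $h$, and its gaps are those of the sets $S_g$. Distinct gaps use distinct relations, so gluing witnesses gives
\begin{equation}\label{eq:rglue}
r(h)\;\ge\;p(A)\prod_{g\in\Gaps_h(A)}r(g).
\end{equation}

\subsection{Cores}

A \emph{marking} declares each region either \emph{heavy} or \emph{light}. For now the marking is arbitrary.

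\begin{definition}[Core]
A selection $S$ of $h$ is a \emph{core} of $h$ if its gaps are heavy and all other regions that it spans are light. We put
\[
Z(h)=\sum_{S\text{ core of }h}p(S).
\]
\end{definition}

A heavy region has only the empty core, so its value $Z$ is $1$. The cores of a light region are nonempty.

\begin{lemma}[Restriction and covering]\label{lem:basic}
For every marking and every region $h$:
\begin{enumerate}
\item[(a)] If $S$ is a core of $h$, $A\subseteq S$, and $g\in\Gaps_h(A)$, then $S\cap g$ is a core of $g$.
\item[(b)] $r(h)\le Z(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A region spanned by $S\cap g$ in $g$ is spanned by $S$ in $h$. It is a gap of one selection iff it is a gap of the other.

(b) A witness has no gaps, so it has an inclusion-minimal subset $S$ all of whose gaps are heavy. Suppose that $S$ spans a heavy region $g$ with $S\cap g\ne\emptyset$. Deleting $S\cap g$ makes $g$ a gap. The boundary of $g$ is kept, so every other gap was a gap before. This contradicts minimality. Thus every witness contains a core, and the union bound applies.
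\end{proof}

We will measure errors against a version of $Z$ that satisfies the analogue of~\eqref{eq:rglue}. Define
\[
Z^*(h)=\max_A\;p(A)\prod_{g\in\Gaps_h(A)}Z(g),
\]
where $A$ ranges over all selections of $h$. The empty selection gives $Z(h)\le Z^*(h)$. By gluing, every selection $A$ of $h$ satisfies
\begin{equation}\label{eq:zglue}
Z^*(h)\;\ge\;p(A)\prod_{g\in\Gaps_h(A)}Z^*(g).
\end{equation}
A nonempty selection is glued from any one of its tuples and selections of the gaps of that tuple. Therefore
\begin{equation}\label{eq:zrec}
Z^*(h)=\max\Big\{Z(h),\ \max_t\ p(t)\prod_{g\in\Gaps_h(\{t\})}Z^*(g)\Big\},
\end{equation}
where $\{t\}$ ranges over the one-tuple selections of $h$, and an empty maximum is $0$.

\subsection{Calibrated markings}

The \emph{proper cores} of $h$ are the cores that $h$ would have if it were marked light. Let $W(h)$ be the sum of $p(S)$ over them. This number depends only on the marks of smaller regions. Fix
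\[
\eta=1/200,\qquad\theta=1-2\eta.
\]

\begin{definition}[Calibration]
A marking is \emph{calibrated} if $W(h)\le1$ for every light region and $W(h)\ge\theta$ for every heavy region.
\end{definition}

Under a calibrated marking, $Z(h)\le1$ for all $h$. The two thresholds overlap so that an estimate of $W(h)$ suffices to choose the mark.

\begin{example}[Example~\ref{ex:stars} continued]
Mark regions in order of size, with $h$ heavy iff $W(h)\ge1$. The region on $\{R_2,R_3\}$ with boundary $u$ is heavy, as is the region on $\{R_1,R_2\}$ with boundary $v$. The proper cores of $h_q$ are $\{u\}$ and $\{v\}$. Thus $Z(h_q)=2/n$, while $\PP{q}=2/n-1/n^2$.
\end{example}

\begin{theorem}[Two-sided bounds]\label{th:two}
Let $\lambda=3+2\sqrt2$ if $\T$ is a path, and $\lambda=8\ell$ otherwise. Under a calibrated marking, every region satisfies
\[
r(h)\;\le\;Z(h)\;\le\;Z^*(h)\;\le\;(2\lambda/\theta)^{|h|}\,r(h).
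\]
\end{theorem}

The proof is in Appendix~\ref{app:two}. It draws a random core and fills its gaps recursively. Calibration limits how often the resulting witness contains any given set of tuples, and the second moment method then bounds $r(h)$ from below.

\section{Summing cores without enumerating them}

We cannot sum over cores by passing one value along each edge of $\T$. On a chain, for example, any two nonconsecutive tuples of a core must enclose a light region, however far apart they are. However, the tuples outside an unbranched stretch of $\T$ constrain the tuples inside it one at a time. If the stretch is cut into two halves, such constraints describe a rectangle. We can therefore sparsify the stretch before knowing the rest of the core.

\subsection{Blocks and correction factors}\label{sec:blocks}

Deleting the atoms of degree at least $3$ from $\T$ leaves a set of paths. We call these paths \emph{threads}, and we count each deleted atom as a thread by itself. There are at most $\ell-2$ deleted atoms and $2\ell-3$ paths, hence fewer than $3\ell$ threads. Orient each thread and halve it recursively, down to single atoms. The threads and all resulting pieces are \emph{blocks}. In a block with more than one atom, every atom has degree at most $2$ in $\T$.

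For tuples $a,b$ on distinct, nonadjacent atoms of a block, let $[a,b]$ be the region formed by the atoms strictly between them, with boundary $\{a,b\}$.

Fix a marking and put $\varepsilon=\eta/(8kN^2)$. We give each selection $U$ on a block $B$ a factor $\kappa_B(U)\ge0$. Selections with factor $0$ are discarded, and the others are reweighted.

\begin{definition}[Correction factors]\label{def:kappa}
Put $\kappa_B(U)=1$ whenever $|U|\le2$. This covers all blocks with one atom.

Let $B$ have halves $B_1,B_2$. For each pair of tuples $a,b$ on nonadjacent atoms of $B$, with $a$ first, form a matrix $M_{ab}$. Its rows are the selections $U_1$ with $\kappa_{B_1}(U_1)>0$, and its columns are the selections $U_2$ with $\kappa_{B_2}(U_2)>0$. Set
\[
M_{ab}(U_1,U_2)=p(S)\,\kappa_{B_1}(U_1)\,\kappa_{B_2}(U_2)
\]
if $U_1\cup U_2=\{a,b\}\cup S$ for a nonempty core $S$ of $[a,b]$. All other entries are $0$. Apply Corollary~\ref{cor:rect}, and for each nonzero entry of $M_{ab}$ put
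\[
\kappa_B(U_1\cup U_2)=\widehat M_{ab}(U_1,U_2)/p(S).
\]
All remaining selections with at least three tuples get factor $0$.
\end{definition}

A selection occurs in at most one matrix, the one for its first and last tuples, so $\kappa_B$ is well defined. For a partition $\F$ of the atoms into blocks, define
\begin{equation}\label{eq:hybrid}
Z_\F(h)=\sum_{S\text{ core of }h}p(S)\prod_{B\in\F}\kappa_B\big((S\cup\partial h)\cap B\big).
\end{equation}
The partition into single atoms gives $Z(h)$. Our estimate $\widehat Z(h)$ is the value for the partition into threads.

\begin{theorem}[Sparse summation]\label{th:sum}
For any marking, given as a table, the values $\widehat Z(h)$ for all regions can be computed deterministically in $N^{O(\ell\log k)}$ operations. They satisfy
\[
|\widehat Z(h)-Z(h)|\le\eta\,Z^*(h).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sum}. Each level of halving multiplies the number of retained selections by $N^{O(1)}$. The error made at a block is amplified by only $O(N^2)$, whatever the level of that block.

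\subsection{Computing the bound}\label{sec:algorithm}

\noindent\textbf{Algorithm 1.} Start with all regions marked light. For $m=1,\dots,k$:
\begin{enumerate}
\item Compute $\widehat Z$ for the current marking.
\item For each region $h$ of size $m$ with $\widehat Z(h)\ge1-\eta$, mark $h$ heavy and set $\tau(h)=1$.
\item For every other region $h$ of size $m$, set
\[
\tau(h)=\max\Big\{\widehat Z(h),\ \max_t\ p(t)\prod_{g\in\Gaps_h(\{t\})}\tau(g)\Big\},
\]
with $t$ ranging as in~\eqref{eq:zrec}.
\end{enumerate}
Return $\sigma(q)=\min\{1,\ (1-\eta)^{-k}\tau(h_q)\}$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
There are $k\le N$ rounds and $N^{O(\ell)}$ regions, so Theorem~\ref{th:sum} gives the cost.

We show by induction on size that the final marking is calibrated. When $h$ is examined, it is still light, so $Z(h)=W(h)$. All smaller regions have $Z\le1$, so $Z^*(h)\le\max\{W(h),1\}$. If $W(h)>1$, then $\widehat Z(h)\ge(1-\eta)W(h)$, and $h$ becomes heavy. If $W(h)\le1$ and $h$ becom, then $W(h)\ge\widehat Z(h)-\eta\ge\theta$. Both requirements hold.

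Next, for the final marking,
\[
(1-\eta)^{|h|}Z^*(h)\le\tau(h)\le(1+\eta)^{|h|}Z^*(h).
\]
For heavy $h$ we have $Z^*(h)=1=\tau(h)$. For light $h$, the values $Z(h)$ and $Z^*(h)$ do not change after $h$ is examined. Compare step 3 with~\eqref{eq:zrec}. The gaps of one tuple have total size $|h|-1$. By induction, the two inner maxima therefore have a ratio between $(1-\eta)^{|h|-1}$ and $(1+\eta)^{|h|-1}$, or are both $0$. Moreover, $\widehat Z(h)\le(1+\eta)Z^*(h)$ always holds, and $\widehat Z(h)\ge(1-\eta)Z^*(h)$ holds if $Z(h)$ attains the maximum in~\eqref{eq:zrec}. This proves both inequalities.

Theorem~\ref{th:two} for $h_q$ now gives
\[
\PP{q}\le\sigma(q)\le\Big(\frac{2\lambda(1+\eta)}{\theta(1-\eta)}\Big)^k\PP{q}\le(2.05\,\lambda)^k\,\PP{q}.
\]
Finally, $2.05(3+2\sqrt2)<12$ and $2.05\cdot8\ell<17\ell$.
\end{proof}

\subsection{Other observations}\label{sec:other}

\runin{(1) Networks}
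The two-terminal reliability of a directed graph is the probability that it contains an $s$--$t$ path when edges are kept independently with given probabilities.

\begin{corollary}[Network reliability]
Consider a simple directed acyclic graph with $m$ edges, in which all $s$--$t$ paths have at most $k$ edges, where $2\le k\le m$. An upper bound within a factor $12^k$ of its two-terminal reliability can be computed deterministically in $m^{O(\log k)}$ arithmetic operations.
\end{corollary}

\begin{proof}
Delete the edges of probability $0$ and the vertices on no $s$--$t$ path, and return $0$ if nothing remains. Put $t$ on level $k$. The level of any other vertex is the length of a longest path to it from $s$. Subdivide the edges so that they join consecutive levels. One piece of each edge keeps its probability, and the other pieces get probability $1$. The reliability is now the probability of a $k$-chain query over at most $km$ tuples.
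\end{proof}

\runin{(2) Conservation}
The minimum of $\sigma(q)$ and any other upper bound still satisfies Theorem~\ref{th:main}. At the additional cost of the minimal plans of~\cite{GS}, one can thus return $\min\{\sigma(q),\rho(q)\}$. This is never worse than propagation, and it is exact for hierarchical queries.

\runin{(3) Ranking}
For an acyclic self-join-free query with head variables, substitute each answer and run the algorithm once. The join tree remains valid. Two answers are then ordered correctly whenever their probabilities differ by more than the ratio in Theorem~\ref{th:main}. Dividing $\sigma$ by that ratio also gives a guaranteed lower bound.

\section{Related Work}

\runin{Dissociation}
The bound that we strengthen is from~\cite{GS}. Oblivious lower bounds appear in~\cite{GS14}. Van den Heuvel et al.~\cite{VdH} refine dissociation bounds by an anytime procedure that works on the lineage. The \#P-hardness of non-hierarchical self-join-free queries is due to Dalvi and Suciu~\cite{DS}.

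\runin{Randomized approximation}
The Karp--Luby--Madras estimator~\cite{KLM} achieves ratio $1+\varepsilon$ in time polynomial in the lineage. Van Bremen and Meel~\cite{vBM} do so in time polynomial in the query and the data, for self-join-free queries of bounded hypertree width. Such schemes also exist for reliability in acyclic graphs~\cite{ABM,FG} and in general graphs~\cite{FFG}. They are more accurate than our bound, but their guarantees hold only with high probability. Splitting a count at an intermediate state overcounts by at most the number of states, a fact used in randomized counting for grammars~\cite{GJKSM}. Inequality~\eqref{eq:zglue} plays that role here.

\runin{Deterministic approximation}
The algorithms for DNF formulas in~\cite{LV,Tre,GMR} take the formula explicitly, as does the lineage compression of R\'e and Suciu~\cite{RS}. Applied to the lineage of a chain query, they first have to list it. With complete relations over $n$ values, it has $n^{k+1}=(N/k)^{(k+1)/2}$ terms.

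\runin{Sunflowers and second moments}
Replacing many terms by their common part is the idea behind robust sunflowers~\cite{Ros,ALWZ} and DNF sparsification~\cite{GMR}. Cores adapt it to a join tree, where all such decisions fit in a table of size $N^{O(\ell)}$. The random witness of Appendix~\ref{app:two} is a weighted form of a spread measure~\cite{ALWZ,FKNP}. The second moment calculation is the one used by Lyons~\cite{Lyo} for percolation.

\runin{Derandomized products}
Recursively replacing a product of two samples by a sparse graph is due to Impagliazzo, Nisan and Wigderson~\cite{INW}; see also~\cite{RV}. We apply it to the weighted graph of those pairs that form a valid core, using the sparsifiers of~\cite{BSS}.

\section{Conclusions and Outlook}

For acyclic self-join-free queries, we obtained a deterministic upper bound whose ratio to the true probability depends only on the query. On chains, its cost has exponent $O(\log k)$, compared with $\Omega(k)$ for listing the lineage. We do not know whether the factor $\log k$ can be removed, or whether ratio $1+\varepsilon$ is possible at the same cost. It also remains open whether a deterministic algorithm can avoid the dependence of the exponent on the number of leaves.

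\appendix

\section{Nomenclature}
\begin{tabular}{ll}
$\T,\ k,\ \ell,\ N$ & join tree; numbers of atoms, leaves and tuples\\
$C_h,\ \partial h,\ |h|$ & subtree, boundary and size of region $h$\\
$r(h)$ & probability that a witness of $h$ is present\\
$Z(h),\ W(h)$ & total weight of the cores, and of the proper cores\\
$Z^*(h)$ & closure of $Z$ under gluing\\
$\kappa_B,\ Z_\F,\ \widehat Z$ & correction factor, corrected sum, final estimate\\
$\eta,\ \theta,\ \varepsilon$ & $1/200$,\quad $1-2\eta$,\quad $\eta/(8kN^2)$
\end{tabular}

\section{Section~\ref{sec:cores}: Proof of the two-sided bounds}\label{app:two}

A \emph{shape} on a nonempty subtree $C$ is a function $d:C\to\{1,2,\dots\}$ with the following recursive property: $d^{-1}(1)$ is nonempty, and $d-1$ is a shape on each component of $C\setminus d^{-1}(1)$. We call $d(v)$ the \emph{depth} of $v$.

\begin{lemma}[Number of shapes]\label{lem:shapes}
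A subtree of $\T$ with $m\ge1$ atoms has at most $\lambda^m$ shapes.
\end{lemma}

\begin{proof}
(1) \emph{Paths.} Let $s_m$ be the number of shapes, with $s_0=1$. Choosing $j\ge1$ atoms of depth $1$ leaves $j+1$ possibly empty intervals, so
\[
s_m=\sum_{j\ge1}\ \sum_{m_0+\dots+m_j=m-j}s_{m_0}\cdots s_{m_j}.
\]
The numbers $x=3-2\sqrt2$ and $y=1+1/\sqrt2$ satisfy $y=1+\sum_{j\ge1}x^jy^{j+1}$. Induction on $n$ gives $\sum_{m\le n}s_mx^m\le y$. For $m\ge1$ we get $s_mx^m\le y-1<1$, and $1/x=3+2\sqrt2$.

(2) \emph{General trees.} Given a shape on $C$, order the atoms by depth, breaking ties in a fixed way. Build a rooted tree $E$ on these atoms as follows. Its root is the first atom, and its subtrees are built recursively from the components that remain after deleting this atom. Let $E_v$ consist of $v$ and its descendants. It is a subtree of $\T$ whose first atom is $v$. The atoms of $C\setminus E_v$ adjacent to it are ancestors of $v$, and they include the parent of $v$.

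We claim that the parent of a non-root atom $v$ of depth $j$ has depth $j$ or $j-1$. The parent precedes $v$ and is the last of its ancestors, so it suffices to find a neighbor of $E_v$ of depth at least $j-1$. Let $K$ be the component of $\{d\ge j\}$ containing $v$, so that $E_v\subseteq K$. If $E_v\ne K$, take a neighbor in $K$. If $E_v=K$, then $j\ge2$. The component of $\{d\ge j-1\}$ containing $K$ has an atom of depth $j-1$, so $K$ has a neighbor of that depth.

The shape is thus determined by $E$ and one bit per atom. To encode $E$, record the number of children of each atom, for which there are at most $\binom{2m-2}{m-1}\le4^m$ possibilities. For each non-root $v$, also record the rank of its parent among the at most $\ell$ neighbors of $E_v$, in a fixed order of all atoms. These data determine $E$ from the leaves upward: once all children of $v$ are found, we know $E_v$, and hence the parent of $v$. There are at most $2^m4^m\ell^m$ shapes.
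\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
We already know that $r(h)\le Z(h)\le Z^*(h)$. It suffices to prove
\begin{equation}\label{eq:lower}
Z(h)\le(2\lambda/\theta)^{|h|}\,r(h)
\end{equation}
for all regions. Indeed, applying~\eqref{eq:lower} to the gaps in the definition of $Z^*(h)$, and then using~\eqref{eq:rglue}, gives the same bound for $Z^*(h)$. We may assume $W(h)>0$, since otherwise $h$ is light and $Z(h)=0$.

(1) \emph{A random witness.} Draw a proper core $S$ of $h$ with probability $p(S)/W(h)$. It is nonempty, and each of its gaps $g$ is heavy, so $W(g)\ge\theta$. Fill the gaps recursively and independently. The result is a witness $\gamma$ of $h$. The recursion depths at which its tuples were chosen form a shape $D$.

For every nonempty set $A$ of tuples,
\begin{equation}\label{eq:degree}
\PP{A\subseteq S}\le p(A)/W(h).
\end{equation}
To see this, suppose that some proper core contains $A$. The gaps of $A$ are smaller than $h$, so their cores do not depend on the mark of $h$. By Lemma~\ref{lem:basic}(a), the proper cores containing $A$ have total weight at most $p(A)\prod_{g\in\Gaps_h(A)}Z(g)$. Calibration bounds each $Z(g)$ by $1$.

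(2) \emph{No set of tuples is too likely.} We claim that for every shape $d$ and every set $A$ of tuples on $C_h$,
\begin{equation}\label{eq:shape}
\PP{D=d\text{ and }A\subseteq\gamma}\le\frac{p(A)\,\theta^{1-|h|}}{\min\{1,W(h)\}}.
\end{equation}
Use induction on $|h|$. Let $A_1$ be the part of $A$ on $d^{-1}(1)$. The event requires that $S$ occupy exactly the atoms $d^{-1}(1)$ and contain $A_1$. This has probability at most $p(A_1)/\min\{1,W(h)\}$, by~\eqref{eq:degree} if $A_1\ne\emptyset$, and trivially otherwise. Given such an $S$, each gap $g$ must receive a prescribed shape and a witness containing $A\cap g$. By induction and $W(g)\ge\theta$, this has probability at most $p(A\cap g)\theta^{-|g|}$. The gaps are filled independently and have total size at most $|h|-1$, which proves~\eqref{eq:shape}.

For both heavy and light regions, $\min\{1,W(h)\}\ge\theta Z(h)$. Summing~\eqref{eq:shape} over shapes with Lemma~\ref{lem:shapes} gives
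\begin{equation}\label{eq:spread}
\PP{A\subseteq\gamma}\le(\lambda/\theta)^{|h|}\,p(A)/Z(h).
\end{equation}

(3) \emph{Second moment.} Let $\nu$ be the distribution of $\gamma$. Define a random variable on the possible worlds by
\[
Y=\sum_w\frac{\nu(w)}{p(w)}\,\mathbf 1[\text{all tuples of $w$ are present}],
\]
where $w$ ranges over the witnesses of $h$. Then $\mathbb E[Y]=1$, and~\eqref{eq:spread} gives
\[
\mathbb E[Y^2]=\sum_{w,w'}\frac{\nu(w)\nu(w')}{p(w\cap w')}
\le\sum_w\nu(w)\sum_{A\subseteq w}\frac{\PP{A\subseteq\gamma}}{p(A)}
\le\frac{(2\lambda/\theta)^{|h|}}{Z(h)}.
\]
By Cauchy--Schwarz, $r(h)\ge\PP{Y>0}\ge1/\mathbb E[Y^2]$. This is~\eqref{eq:lower}.
\end{proof}

\section{Section~\ref{sec:blocks}: Proof of sparse summation}\label{app:sum}

Throughout this section, the marking is fixed and arbitrary. We first show that the rest of a core constrains the tuples of an unbranched stretch individually.

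\begin{lemma}[Outside constraints]\label{lem:outside}
Let $a,b$ be tuples on nonadjacent atoms of a block, and let $g=[a,b]$. Let $h$ be a region with $C_g\subseteq C_h$. Let $Q$ be a selection of $h$ with $Q\cap g=\emptyset$ and $a,b\in Q\cup\partial h$. Then there is a set $X$ of tuples such that, for every nonempty core $S$ of $g$,
\[
Q\cup S\text{ is a core of }h\iff S\subseteq X.
\]
\end{lemma}

\begin{proof}
If no nonempty core $S$ makes $Q\cup S$ a core, take $X=\emptyset$. Otherwise fix one that does, and call it $S_0$.

Let $S$ be any nonempty core of $g$. The region $g$ is a gap of $Q$, so $Q\cup S$ is a selection of $h$ by gluing. We examine the condition imposed by each region $f$ that it spans.

(1) Suppose $C_f\subseteq C_g$. Then $S$ spans $f$ in $g$, and the condition holds because $S$ is a core of $g$.

In the remaining cases, $C_f\not\subseteq C_g$. Then $\partial f$ has at most one tuple on $C_g$. Indeed, all atoms of $C_g$ have degree $2$, so two boundary atoms there would force $C_f$ to be the path between them.

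(2) Suppose that $\partial f$ has no tuple on $C_g$. Then $C_f$ contains all of $C_g$ or none of it. The selection $Q\cup S_0$ also spans $f$. Since $S$ and $S_0$ are both nonempty, $f$ is a gap of $Q\cup S$ iff it is a gap of $Q\cup S_0$. Hence the condition holds.

(3) Suppose that $\partial f$ has exactly one tuple $c$ on $C_g$, so $c\in S$. The subtree $C_f$ is adjacent to the atom of $c$ and reaches outside $C_g$. It therefore contains the atom of $a$ or of $b$. Since $C_f\subseteq C_h$, that tuple belongs to $Q$. So $f$ is not a gap, and the condition is that $f$ be light.

Let $X$ consist of the tuples $c$ on $C_g$ for which every region $f$ with
\[
C_f\subseteq C_h,\qquad C_f\not\subseteq C_g,\qquad c\in\partial f\subseteq\{c\}\cup Q\cup\partial h
\]
is light. The conditions of case (3) hold iff $S\subseteq X$.
\end{proof}

\begin{lemma}[Splitting a block]\label{lem:split}
Let $\F'$ be obtained from the partition $\F$ by replacing one block $B$ with its halves $B_1,B_2$. Suppose that $Z_{\F'}(g)\le2Z^*(g)$ for all regions $g$. Then for all regions $h$,
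\[
|Z_\F(h)-Z_{\F'}(h)|\le8N^2\varepsilon\,Z^*(h).
\]
\end{lemma}

\begin{proof}
For a core $S$ of $h$, put $U=S\cup\partial h$. If $|U\cap B|\le2$, then the factors for $B,B_1,B_2$ are all $1$, and $S$ contributes equally to both sums. Group the other cores by the first tuple $a$ and the last tuple $b$ of $U\cap B$. There are at most $N^2$ groups. We fix a nonempty group and show that it contributes at most $8\varepsilon Z^*(h)$ to the difference.

(1) \emph{Decomposition.} Put $g=[a,b]$ and $A=\{a,b\}\setminus\partial h$. The atoms of $C_h$ and $\partial h$ form a subtree in which the boundary atoms are leaves. Hence $C_g\subseteq C_h$, and $g$ is a gap of $A$.

The atoms of $a$ and $b$ have degree at most $2$. Every other atom outside $C_g$ thus lies either beyond $a$ or beyond $b$, as seen from $g$. Besides $g$, the selection $A$ has at most one gap $g_a$ beyond $a$ and at most one gap $g_b$ beyond $b$. By Lemma~\ref{lem:basic}(a), each core in the group has the form
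\[
S=A\cup S_g\cup S_a\cup S_b,
\]
where $S_g$ is a nonempty core of $g$, and $S_a,S_b$ are cores of $g_a,g_b$ with no tuple on $B$. If a gap does not exist, its set is empty.

(2) \emph{Outer weights.} Each block of $\F$ other than $B$ lies entirely beyond $a$ or entirely beyond $b$. Put
\[
\omega_a(S_a)=p(S_a)\prod_{B'\in\F\setminus\{B\}\text{ beyond }a}\kappa_{B'}(U\cap B'),
\]
and define $\omega_b(S_b)$ in the same way.

Suppose that $g_a$ exists. Then $S_a\cup\partial g_a$ consists of $a$ and the tuples of $U$ beyond $a$. Its only tuple on $B$ is $a$. So $\omega_a(S_a)$ is exactly the term of $S_a$ in $Z_{\F'}(g_a)$. All terms are nonnegative, and therefore
\[
\sum_{S_a}\omega_a(S_a)\le Z_{\F'}(g_a),
\]
where the sum is over the sets $S_a$ that occur in the group. If $g_a$ does not exist, then $U$ has at most one tuple beyond $a$, namely a boundary tuple next to $a$, and the sum equals $1$. The same statements hold for $b$.

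(3) \emph{Inner sum.} Fix a pair $(S_a,S_b)$ that occurs in the group, and apply Lemma~\ref{lem:outside} with $Q=A\cup S_a\cup S_b$. The possible sets $S_g$ are the nonempty cores of $g$ contained in some set $X$. Consider the rectangle of $M_{ab}$ formed by the rows and columns that are contained in $X\cup\{a,b\}$. By Definition~\ref{def:kappa}, the cores with this pair $(S_a,S_b)$ contribute to $Z_{\F'}(h)$ the amount
\[
p(A)\,\omega_a(S_a)\,\omega_b(S_b)\cdot(\text{sum of $M_{ab}$ on the rectangle}).
\]
Their contribution to $Z_\F(h)$ is the same expression with $\widehat M_{ab}$. By Corollary~\ref{cor:rect}, the two rectangle sums differ by at most $\varepsilon\|M_{ab}\|$. The nonzero entries of $M_{ab}$ are distinct terms of $Z_{\F'}(g)$, so $\|M_{ab}\|\le Z_{\F'}(g)$.

(4) \emph{Total.} Sum over $(S_a,S_b)$. Since $A$ has at most three gaps, the group contributes at most
\[
\varepsilon\,p(A)\prod_{f\in\Gaps_h(A)}Z_{\F'}(f)
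\;\le\;8\varepsilon\,p(A)\prod_{f\in\Gaps_h(A)}Z^*(f)
\;\le\;8\varepsilon\,Z^*(h),
\]
where the last step is~\eqref{eq:zglue}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
(1) \emph{Accuracy.} We show by induction on $k-|\F|$ that, for all regions $h$,
\[
|Z_\F(h)-Z(h)|\le(k-|\F|)\,\frac{\eta}{k}\,Z^*(h).
\]
For $|\F|=k$, the difference is $0$. Otherwise split one block to obtain $\F'$. The induction hypothesis gives $Z_{\F'}\le Z+\eta Z^*\le2Z^*$ on all regions. Lemma~\ref{lem:split} then adds an error of at most $8N^2\varepsilon Z^*(h)=(\eta/k)Z^*(h)$. The partition into threads gives the stated bound.

(2) \emph{Cost of the factors.} Let $n_B$ be the number of selections $U$ with $\kappa_B(U)>0$. A one-atom block has $n_B\le N+1$. For larger blocks, Corollary~\ref{cor:rect} gives
\[
n_B\le(N+1)^2+N^2\cdot O\big((n_{B_1}+n_{B_2})/\varepsilon^2\big).
\]
Here $1/\varepsilon=O(N^3)$, and there are at most $\lceil\log_2k\rceil$ levels of halving. Hence $n_B=N^{O(\log k)}$. Whether a given set is a core can be tested by scanning the $N^{O(\ell)}$ regions. All matrices can therefore be built and sparsified in $N^{O(\ell+\log k)}$ operations.

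(3) \emph{Cost of the sums.} Enumerate all ways of choosing one selection with positive factor on each thread. There are fewer than $3\ell$ threads, so there are $N^{O(\ell\log k)}$ choices. For each choice and each region $h$, test whether the union is $S\cup\partial h$ for a core $S$ of $h$, and if so add the term of $S$ in~\eqref{eq:hybrid}. Every nonzero term of $\widehat Z(h)$ is found exactly once.
\end{proof}

\end{document}
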